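# Exactly Incentive-Compatible Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter compares self-interested agents, each of whom chooses a version of its treatment and wants only to win. Toulis, Parkes, Pfeffer and Zou proposed an asymptotic condition for such an experiment to be incentive-compatible. It requires a statistic that estimates the agents' performances and whose variance is aligned with performance. We remove the alignment condition and make the conclusion exact. For any number of agents and any strategic interference, a uniformly asymptotically normal statistic yields a design in which maximizing performance is strictly dominant at a finite sample size. In regular parametric models the design uses $k$ rounds, plus an expected number of extra rounds that is smaller than every power of $1/k$. Extra rounds cannot be avoided in general, but none are needed if the performances determine the outcome distribution. Without interference, and for two agents with interference, the guaranteed power is asymptotically as high as if the agents were not strategic.

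## 1 Introduction

An experiment is informative only if the treatments it tests are the ones that will later be used. This can fail when the parties being evaluated administer the treatments. Suppose that a firm tries out several marketing vendors and hires the one with the best results. A weak vendor may run an erratic campaign in the hope of a lucky outcome, and a strong vendor may give up some return to protect its lead. If customers talk to each other, each vendor also affects the results of its rivals.

Toulis et al. [15] formalized this problem. They call a design *incentive-compatible* if it is dominant for each agent to play its *natural action*, the one that maximizes its performance in the absence of competition. Their main result (Theorem 3.1 there) starts from an *identifying statistic*, an asymptotically normal estimator of the performances. It then requires that the natural action maximize a ratio of transformed performance to standard deviation. This requirement restricts how agents can influence variances. The argument also replaces winning probabilities by normal approximations of pairwise comparisons, so it does not establish dominance at a finite sample size.

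Exact solutions to special cases follow from other work. For independent normal outcomes, Dudewicz and Dalal [4], building on Stein [14], give a two-stage rule whose selection probabilities do not depend on the variances. For bounded outcomes without interference, one can round each outcome at random to an endpoint of its range, as in Schlag [12], and compare counts. Dughmi et al. [5] use Bernoulli factories to make approximate incentive guarantees exact. They select among $n$ bounded sources with probabilities proportional to $e^{\lambda\mu_i}$, where $\mu_i$ are the means, using $O(\lambda^4n^2\log(\lambda n))$ expected samples. To resolve gaps of order $k^{-1/2}$, this bound is of order $k^2\log k$. Related incentive problems arise in forecasting competitions [6, 17], where agents submit reports, and in online experimentation with rewards proportional to estimated effects [13].

### 1.1 Results

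Our main result, Theorem 3.1, constructs exactly incentive-compatible designs with no alignment condition. Agents may control the variances and correlations of all outcomes. The design announces a nominal number of rounds $k$, and draws the actual number $N\ge k$ after the agents have committed to their actions.

| Assumption | Number of rounds |
|---|---|
| A uniform identifying statistic exists | $\Pr(N>k)\to0$ |
| The model is regular, or the statistic is a smooth function of bounded averages | $\mathbb E(N-k)=O(k^{-r})$ for every $r$ |
| The model is regular and parametrized by the performances | $N=k$ |

Proposition 3.3 shows that these distinctions are necessary. Uniformity cannot be dropped, $\mathbb EN$ may have to be infinite in the first row, and $N$ may have to be unbounded in the second. If a fixed size is mandatory in the second row, we still deter every deviation that loses more than $k^{-r}$ in performance (Corollary 3.2).

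Theorems 4.1 and 5.1 show that the guaranteed power is asymptotically optimal, including the constant. They cover any number of agents without interference, and two agents with interference.

## 2 Preliminaries

We use the framework of [15], with randomized scores and sample size.

### 2.1 Actions and performance

There are $n\ge2$ agents and a known action space $\mathcal A$. An action $\alpha$ has *performance* $\chi(\alpha)$, for example the expected number of purchases when $\alpha$ is used without competition. The function $\chi$ is known and bounded. Agent $i$ chooses $A_i$ from a feasible set $\mathcal A_i\subseteq\mathcal A$, and its natural actions are the maximizers of $\chi$ on $\mathcal A_i$. The experimenter sees neither the feasible sets nor the actions.

For a profile $\mathbf A\in\mathcal A^n$, write $\boldsymbol\chi(\mathbf A)=(\chi(A_1),\dots,\chi(A_n))^\top$. This vector lies in the cube $\mathcal X=[\inf\chi,\sup\chi]^n$. A *contrast* is a vector whose coordinates sum to zero, and $y^\circ$ is the contrast obtained by subtracting from $y$ the mean of its coordinates.

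### 2.2 Outcomes

In each *round*, fresh units are assigned to the agents by a fixed assignment rule and a vector of outcomes is observed. Given $\mathbf A$, these vectors $Y_1,Y_2,\dots$ are independent with a common law $Q_{\mathbf A}$. The law may depend on the whole profile, and outcomes within a round may be dependent. The normal and Poisson models of [15] have this form, with one unit from each test set per round.

### 2.3 Incentive-compatible experiment designs

**Definition 2.1.** A *design* $\mathcal D$ is announced in advance and runs as follows.

1. Each agent chooses an action, which it keeps throughout the experiment.
2. A positive integer $N$ is drawn, independently of actions and outcomes.
3. The experimenter observes $Y_1,\dots,Y_N$, computes a probability vector, and draws the winner from it.

Step 3 is equivalent to selecting the highest of $n$ randomized scores. Let $P_i(\mathbf A\mid\mathcal D)$ be the probability that agent $i$ wins.

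**Definition 2.2.** A design is *incentive-compatible* if, for all $i$, $\mathbf A_{-i}$ and $\alpha,\alpha'\in\mathcal A$,
$$\operatorname{sign}\big(P_i(\alpha,\mathbf A_{-i}\mid\mathcal D)-P_i(\alpha',\mathbf A_{-i}\mid\mathcal D)\big)=\operatorname{sign}\big(\chi(\alpha)-\chi(\alpha')\big).$$
It is *weakly* incentive-compatible if the difference of probabilities is nonnegative whenever $\chi(\alpha)\ge\chi(\alpha')$.

Thus, whatever the feasible sets, the best responses in an incentive-compatible design are exactly the natural actions.

**Example 1(a). Normal outcomes.** An action $(\mu,\sigma^2)$ gives the agent's units independent $\mathcal N(\mu,\sigma^2)$ outcomes, and its performance is $\mu$. As in Example 2(a) of [15], let $\mathcal A_1=\{(2,20),(1.5,100)\}$ and $\mathcal A_2=\{(9,1)\}$, and let the larger sample mean win. For every $k$, agent 1 prefers its inferior action, since
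$$\Phi\big(-7\sqrt{k/21}\big)<\Phi\big(-7.5\sqrt{k/101}\big).$$
For this design, the condition of [15, Theorem 3.1] asks that the natural action maximize $\mu_1/\sqrt{\sigma_1^2+\sigma_2^2}$. It does, because $2/\sqrt{21}>1.5/\sqrt{101}$. So the condition as printed is not sufficient: its numerator omits the rival's performance. We do not rely on that theorem.

## 3 Theory of exact incentive compatibility

We begin with two ways in which the data can identify performance. The word "smooth" means infinitely differentiable.

**Definition 3.1.** Statistics $T_k(Y_1,\dots,Y_k)\in\mathbb R^n$ form an *identifying statistic* [15] if, for every $\mathbf A$,
$$\sqrt k\,\big(T_k-\boldsymbol\chi(\mathbf A)\big)\xrightarrow{D}\mathcal N(0,\Sigma(\mathbf A)).$$
The statistic is *uniform* if $\Sigma$ is bounded and the convergence is uniform in $\mathbf A$ in the bounded Lipschitz metric. It is *smooth* if $T_k=F(k^{-1}\sum_{l\le k}b(Y_l))$ and $\boldsymbol\chi(\mathbf A)=F(\mathbb E_{\mathbf A}b(Y_1))$, for a bounded vector function $b$ and a smooth map $F$ on Euclidean space.

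A smooth statistic is uniform, by Taylor's theorem and the Lindeberg central limit theorem.

**Definition 3.2.** The model is *regular* if $Q_{\mathbf A}$ has density $q_{\theta(\mathbf A)}$, where $\theta(\mathbf A)$ lies in a compact subset $K$ of an open set $\Theta\subseteq\mathbb R^p$, and:

1. the map $\theta\mapsto\sqrt{q_\theta}$ from $\Theta$ into $L^2$ is one-to-one and smooth, with nonsingular Fisher information $I(\theta)$;
2. $\boldsymbol\chi(\mathbf A)=H(\theta(\mathbf A))$ for a smooth map $H:\Theta\to\mathbb R^n$.

The *information bound* is $\Sigma^*=DH\,I^{-1}DH^\top$.

Normal and Poisson families satisfy the first condition. The actions themselves need not be identified.

**Definition 3.3.** An *envelope* of $\Sigma$ is a continuous map $\Gamma$ from $\mathcal X$ to positive definite matrices such that $c^\top\Gamma(\boldsymbol\chi(\mathbf A))c\ge c^\top\Sigma(\mathbf A)c$ for all profiles $\mathbf A$ and contrasts $c$.

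Every bounded $\Sigma$ has an envelope, namely a large multiple of the identity $\mathbb I$. Finally, for positive definite $\Gamma$ and $Z\sim\mathcal N(0,\Gamma)$, define
$$G_i(h,\Gamma)=\Pr\big(h_i+Z_i>h_j+Z_j\text{ for all }j\ne i\big).$$

**Theorem 3.1.** *Suppose that there is a uniform identifying statistic with covariance $\Sigma$, or that the model is regular and $\Sigma(\mathbf A)=\Sigma^*(\theta(\mathbf A))$. Let $\Gamma$ be any envelope of $\Sigma$. For every sufficiently large $k$ there is an incentive-compatible design $\mathcal D_k$, with $N\ge k$, such that*
$$\sup_{\mathbf A,i}\Big|P_i(\mathbf A\mid\mathcal D_k)-G_i\big(\sqrt k\,\boldsymbol\chi(\mathbf A),\Gamma(\boldsymbol\chi(\mathbf A))\big)\Big|\longrightarrow0.\tag{1}$$
*The designs can be chosen so that:*

*(a) $\Pr(N>k)\to0$.*

*(b) If the statistic is smooth or the model is regular, then $\mathbb E(N-k)=O(k^{-r})$ for every $r$.*

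*(c) If the model is regular with $\theta(\mathbf A)=\boldsymbol\chi(\mathbf A)$, $K=\mathcal X$ and $H$ the identity, and $\Gamma=I^{-1}$, then $N=k$.*

Eq. (1) describes the power of the design and is asymptotic. The incentive guarantee involves no approximation. All proofs are in Appendix A.

The construction for (a) and (b) has two steps.

- **Equalize the noise.** Add Gaussian noise to the statistic, bringing its estimated covariance up to the envelope. The winning probabilities are then approximately a function of performances alone.
- **Cancel the error.** Write the remaining error as a series of expectations of small bounded statistics. With small probability, run an *audit*: pick one term of the series, collect the rounds it needs, and use it to tilt a uniform lottery.

Series of this kind come from the theory of Bernoulli factories. Part (a) adapts the iteration of Keane and O'Brien [8]. Part (b) draws on the comparison of estimators across sample sizes in [9, 10] and on the higher-order bias corrections of [7]. Sampling a single term of a series is also used in [11].

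The additional difficulty here is that the target probabilities vary on the scale $k^{-1/2}$ of the sampling error. The usual Taylor corrections are then as large as the target itself. Lemma A.4 instead expands around a solution of the heat equation, which makes the extra sampling negligible.

**Corollary 3.2.** *In case (b) there are designs with $N=k$ that satisfy (1), and numbers $\epsilon_k$ that are $O(k^{-r})$ for every $r$, such that $\alpha$ strictly dominates $\alpha'$ whenever $\chi(\alpha)-\chi(\alpha')>\epsilon_k$.*

In particular, if the feasible sets are finite and the natural actions are unique, then these actions are strictly dominant in a fixed-size experiment for all large $k$.

The next result shows what cannot be improved. Its first part is Dantzig's argument [3], and the other two use the contamination idea of Bahadur and Savage [1].

**Proposition 3.3.** *Let two agents each produce one independent outcome per round. An action is the law of that outcome, and its performance is the mean. In each of the following cases, every weakly incentive-compatible design has constant winning probabilities.*

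1. *$\mathcal A=\{\mathcal N(\mu,\sigma^2):\mu\in[0,1],\ \sigma\in[1,2]\}$, and $N$ is bounded.*
2. *$\mathcal A$ consists of all laws with mean in $(0,1)$ and third absolute moment at most 2, and $\mathbb EN<\infty$.*
3. *$\mathcal A$ consists of all laws with mean in $(0,1)$ and finite variance.*

The first model is regular. In the second, the sample means are a uniform identifying statistic. In the third they are an identifying statistic, but not a uniform one.

## 4 Powerful experiments without interference

Following Bechhofer [2], we measure power when the best agent has a given lead. For $\Delta>0$, the *guaranteed power* is
$$\Pi_k(\mathcal D,\Delta)=\inf\Big\{P_i(\mathbf A\mid\mathcal D):\ \chi(A_i)\ge\max_{j\ne i}\chi(A_j)+\Delta/\sqrt k\Big\},$$
where the infimum is over $i$ and $\mathbf A$. For a design that is not incentive-compatible, this is the power it would have if agents played their natural actions anyway. Put
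$$\beta_n(b)=\int\Phi(z+b)^{n-1}\,d\Phi(z).$$

**Assumption 4.1 (No interference).** A round consists of $n$ independent outcomes, the $i$th with density $q_{A_i}$. The set $\mathcal A\subset\mathbb R^p$ is compact and is the closure of its interior. On a neighborhood of $\mathcal A$, the function $\chi$ is smooth and the family $q_\alpha$ satisfies condition 1 of Definition 3.2.

Let $s^2(\alpha)=\nabla\chi(\alpha)^\top I(\alpha)^{-1}\nabla\chi(\alpha)$, and let $\bar s=\max_{\mathcal A}s$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and $\bar s>0$. There are incentive-compatible designs with $\mathbb E(N-k)=O(k^{-r})$ for every $r$, such that*
$$\Pi_k(\mathcal D_k,\Delta)\to\beta_n(\Delta/\bar s)\quad\text{for every }\Delta>0.$$
*Every sequence of designs $\mathcal D_k'$ with $N/k\to1$ in probability, incentive-compatible or not, has $\limsup\Pi_k(\mathcal D'_k,\Delta)\le\beta_n(\Delta/\bar s)$.*

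**Example 1(b). Normal outcomes.** Let $(\mu,\sigma^2)$ range over $[0,10]\times[1,100]$, which contains the actions of Example 1(a). In our design, an agent's choice of variance has no effect on its winning probability. The guaranteed power tends to $\beta_n(\Delta/10)$, the optimum for agents who are not strategic.

**Example 2. High risk and reward.** In Example 2(b) of [15], action $\mu$ gives $\mathcal N(\mu,\mu^4)$ outcomes. Let $\mu$ range over a compact interval of positive numbers. Theorem 3.1(c) gives an incentive-compatible design with exactly $k$ rounds, for any number of agents. The Fisher information is $\mu^{-4}+8\mu^{-2}$. The variance appearing in (1) is therefore $\mu^4/(1+8\mu^2)$, which is smaller than the variance $\mu^4$ associated with the sample mean.

## 5 Powerful experiments with interference

Now let $n=2$ and let the model be regular, with no restriction on the form of interference. Let $v(\theta)=(1,-1)\,\Sigma^*(\theta)\,(1,-1)^\top$. Call $\theta$ a *tie* if $H_1(\theta)=H_2(\theta)$, and let $\bar v$ be the maximum of $v$ over the ties in $K$.

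**Theorem 5.1.** *Suppose that $K=\{\theta(\mathbf A):\mathbf A\in\mathcal A^2\}$, that the ties interior to $K$ are dense among the ties in $K$, and that $\bar v>0$. Then both conclusions of Theorem 4.1 hold, with $\Phi(\Delta/\sqrt{\bar v})$ in place of $\beta_n(\Delta/\bar s)$.*

Adding noise at low-variance profiles may look wasteful. With two agents, however, $P_1+P_2=1$, so incentive compatibility forces both probabilities to depend on performances alone. The power at any profile must then equal the power at the noisiest profile with the same performances.

**Example 3. Poisson outcomes with interference.** Take the two-group viral marketing design of [15, Example 3(f)], and give the groups different known spillover discounts $\gamma_1,\gamma_2\in[0,1)$. Agent $i$ chooses rates $(\lambda_i,\lambda_i')\in[\underline\lambda,\bar\lambda]^2$, where $0<\underline\lambda<\bar\lambda$. Its performance is $\chi_i=\lambda_i+\lambda_i'$. A round yields four independent Poisson counts, with means
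$$\lambda_1+\gamma_1\lambda_2',\qquad\lambda_2'+\gamma_1\lambda_1,\qquad\lambda_1'+\gamma_2\lambda_2,\qquad\lambda_2+\gamma_2\lambda_1'.$$
This model is regular. With $w_g=(1+\gamma_g)/(1-\gamma_g)^2$,
$$v=w_1(\lambda_1+\lambda_2')+w_2(\lambda_1'+\lambda_2).$$
If $\gamma_1\ne\gamma_2$, an agent can change $v$ at no cost in performance by moving effort between the groups. Theorem 5.1 still gives an incentive-compatible design of optimal guaranteed power, with $\bar v=2\bar\lambda(w_1+w_2)$.

If $\gamma_1=\gamma_2=\gamma$, as in [15], the two agents' total counts are Poisson with means $\chi_1+\gamma\chi_2$ and $\chi_2+\gamma\chi_1$. Theorem 3.1(c) applies to these totals, with the same $v$ and with $N=k$.

## 6 Conclusion

When performances can be estimated uniformly, the experimenter does not need variance to be aligned with performance. Added noise removes most of the incentive to manipulate risk, and rare audits remove the rest. In regular models the audits require a negligible number of extra rounds. In the settings of Sections 4 and 5, exact incentive compatibility costs no guaranteed power in the limit. We have not determined the optimal power for three or more agents under general interference.

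# Appendix

## A Proofs

Constants $C,C_1,c_0,c_1$ are positive and do not depend on sample sizes or on $\mathbf A$. We write $B:\nabla^2=\sum_{j,l}B_{jl}\partial_j\partial_l$. Since $G_i(h,\Gamma)$ is the integral of the $\mathcal N(h,\Gamma)$ density over a fixed cone, it has the following properties.

- **(G1)** Each derivative of $G$ is bounded, uniformly in $h$, when $\Gamma$ ranges over a compact set of positive definite matrices.
- **(G2)** The derivative of $G$ with respect to $\Gamma$ in a symmetric direction $B$ is $\frac12B:\nabla_h^2G$.
- **(G3)** $\mathbb EG(h+Z,\Gamma)=G(h,\Gamma+\Sigma)$ for $Z\sim\mathcal N(0,\Sigma)$. Adding a nonnegative multiple of $\mathbf 1\mathbf 1^\top$ to $\Gamma$ does not change $G$.

To prove Theorem 3.1, it suffices to fix $\delta>0$ and $r$ and to construct, for all large $k$, incentive-compatible designs whose error in (1) is at most $2\delta$. In (a) we also require $\Pr(N>k)\le\delta$, and in (b) we require $\mathbb E(N-k)\le k^{-r}$. The theorem follows by taking $\delta=1/r$ and letting $r$ grow sufficiently slowly with $k$. Constants may depend on $\delta$ and $r$.

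### A.1 The target probabilities and the audit

**Lemma A.1.** *There are $\kappa>0$ and a smooth matrix function $\tilde\Gamma\succeq\kappa\mathbb I$ on $\mathbb R^n$, bounded together with each derivative, such that*
$$\tilde\Gamma(\boldsymbol\chi(\mathbf A))\succeq\Sigma(\mathbf A)+2\kappa\mathbb I,\qquad\|G(h,\tilde\Gamma(y))-G(h,\Gamma(y))\|_\infty\le\delta$$
*for all $\mathbf A$, $h$ and $y\in\mathcal X$. For large $k$, the function*
$$g_k(y)=G\big(\sqrt k\,y,\tilde\Gamma(y)\big)+y^\circ/k$$
*satisfies $\partial g_{k,i}/\partial y_i\ge1/(3k)$ for all $i$ and $y$.*

*Proof.* Extend $\Gamma$ to $\mathbb R^n$ by projecting onto $\mathcal X$. Mollify it to obtain $\Gamma_1$ within $\kappa$ of $\Gamma$ in operator norm, and set
$$\tilde\Gamma=\Gamma_1+4\kappa\mathbb I+M\mathbf 1\mathbf 1^\top/n.$$
By (G1) and (G3), the approximation holds for small $\kappa$ and every $M\ge0$.

The matrices $B=\Gamma_1(\boldsymbol\chi(\mathbf A))+4\kappa\mathbb I-\Sigma(\mathbf A)$ have norm at most $C$ and are at least $3\kappa\mathbb I$ on contrasts. For $z=c+s\mathbf 1/\sqrt n$ with $c$ a contrast,
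$$z^\top Bz+Ms^2\ge3\kappa|c|^2-2C|c||s|+(M-C)s^2\ge2\kappa|z|^2$$
once $M\ge C+C^2/\kappa+2\kappa$. This proves the matrix inequality.

Fix $i$. Let $V(y)$ be the covariance of $(Z_j-Z_i)_{j\ne i}$ for $Z\sim\mathcal N(0,\tilde\Gamma(y))$. Its derivatives are bounded, and its eigenvalues are bounded away from zero and infinity. Let $\varphi$ and $F$ be the density and distribution function of $\mathcal N(0,V(y))$. Then $G_i(\sqrt ky,\tilde\Gamma(y))=F(u)$, where $u_j=\sqrt k(y_i-y_j)$. By the heat equation for $\varphi$, its derivative in $y_i$ is
$$\sqrt k\sum_j\partial_jF(u)+\frac12\sum_{j,l}\frac{\partial V_{jl}}{\partial y_i}\,\partial_j\partial_lF(u).\tag{2}$$
Let $E_j=\{z\le u:z_j=u_j\}$. We have $\partial_jF=\int_{E_j}\varphi$ and $\partial_j\partial_lF=\int_{E_j}\partial_l\varphi$, where the integrals are point evaluations if $n=2$. Since $|\partial_l\varphi(z)|\le C|z|\varphi(z)$, expression (2) is at least
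$$\sum_j\int_{E_j}\big(\sqrt k-C|z|\big)\varphi(z).$$
The integrand is negative only if $|z|>\sqrt k/C$, and there it is at least $-C_1e^{-c_0k}e^{-c_0|z|^2}$. Hence (2) is at least $-Ce^{-c_0k}$. The term $y^\circ/k$ adds $(1-1/n)/k\ge1/(2k)$ to the derivative. ∎

**Lemma A.2.** *Let $k$ be large, and let $W$ be a probability vector computed from $k$ rounds. Let $D_j$ be contrast-valued statistics of $m_j\ge k$ rounds with $\|D_j\|_\infty\le\delta_j$, where $\delta_j>0$ and $\eta=n\sum_j\delta_j\le1/3$. Suppose that, for all $\mathbf A$,*
$$g_k(\boldsymbol\chi(\mathbf A))=\mathbb E_{\mathbf A}W+\sum_j\mathbb E_{\mathbf A}D_j.\tag{3}$$
*Then there is an incentive-compatible design with winning probabilities*
$$\frac{g_k(\boldsymbol\chi(\mathbf A))+\eta\mathbf 1/n}{1+\eta}.\tag{4}$$
*It has $\Pr(N>k)\le\eta$ and $\mathbb E(N-k)\le n\sum_j(m_j-k)\delta_j$. Raising an agent's performance by $\epsilon$ raises its winning probability by at least $\epsilon/(4k)$.*

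*Proof.* With probability $1/(1+\eta)$, run $k$ rounds and draw the winner from $W$. With probability $n\delta_j/(1+\eta)$, run $m_j$ rounds and draw the winner from $(\mathbf 1+D_j/\delta_j)/n$, which is a probability vector. Eq. (3) gives (4), and the bounds on $N$ are immediate. Expression (4) depends only on performances. By Lemma A.1, its $i$th coordinate has derivative at least $1/(4k)$ in the $i$th performance. ∎

If $\eta\to0$, the error of (4) in (1) is at most $\delta+o(1)$. For parts (a) and (b), it remains to construct the representation (3).

### A.2 Proof of Theorem 3.1(a)

For regular models, (a) follows from (b). So let $T_k$ be a uniform identifying statistic.

*Estimating the covariance.* Put $\ell=\lfloor\sqrt{k/2}\rfloor$. Compute $T_\ell$ on $2\ell$ disjoint batches of the first $k$ rounds, obtaining $T^{(1)},\dots,T^{(2\ell)}$. The vectors $U_j=\sqrt{\ell/2}\,(T^{(2j-1)}-T^{(2j)})$ are i.i.d. For each fixed $z$,
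$$\mathbb E_{\mathbf A}\cos(z^\top U_j)\to\exp\big(-z^\top\Sigma(\mathbf A)z/2\big)$$
uniformly in $\mathbf A$, and the limit is bounded away from zero. Average the cosines for the vectors $z=e_i+e_l$, $i\le l$, take logarithms and polarize. This gives a symmetric estimator $\hat\Sigma$ that converges to $\Sigma(\mathbf A)$ in probability, uniformly in $\mathbf A$. It can be defined arbitrarily when an average is not positive.

*Equalizing the noise.* Let $\hat\Lambda=\tilde\Gamma(T_k)-\hat\Sigma$ if this matrix is at least $\kappa\mathbb I$, and let $\hat\Lambda=\kappa\mathbb I$ otherwise. Then $\hat\Lambda\to\tilde\Gamma(\boldsymbol\chi(\mathbf A))-\Sigma(\mathbf A)$ uniformly in probability. Put $W=G(\sqrt kT_k,\hat\Lambda)$.

By (G1), replacing $\hat\Lambda$ by its limit changes $\mathbb E_{\mathbf A}W$ by $o(1)$. By (G1) and uniformity, so does replacing $\sqrt k(T_k-\boldsymbol\chi)$ by its normal limit. Property (G3) now shows that the contrast
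$$\rho_0(\mathbf A)=g_k(\boldsymbol\chi(\mathbf A))-\mathbb E_{\mathbf A}W$$
satisfies $\sup_{\mathbf A}\|\rho_0(\mathbf A)\|_\infty\le\epsilon_k$ for some positive $\epsilon_k\to0$.

*Cancelling the error.* Fix $k$. Call a function $\rho(\mathbf A)$ *learnable* if, for every $\epsilon>0$, some bounded statistic $U$ of finitely many rounds has $\sup_{\mathbf A}\mathbb E_{\mathbf A}\|U-\rho(\mathbf A)\|_\infty\le\epsilon$. Learnable functions form a vector space. The expectation of a bounded statistic is learnable, by averaging independent copies. The function $g_k(\boldsymbol\chi(\mathbf A))$ is learnable, by evaluating $g_k$ at the projection of $T_m$ onto $\mathcal X$ for large $m$. Hence $\rho_0$ is learnable.

Suppose that $\rho_j$ is learnable and bounded by $2^{-j}\epsilon_k$. Choose an estimator of $\rho_j$ with expected error at most $2^{-j-1}\epsilon_k$, using at least $k$ rounds. Clip its coordinates to $[-2^{-j}\epsilon_k,2^{-j}\epsilon_k]$, which does not increase the error, and call the result $R_j$. Then $\rho_{j+1}=\rho_j-\mathbb E_{\mathbf A}R_j$ is learnable and bounded by $2^{-j-1}\epsilon_k$.

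By induction, $\rho_0=\sum_{j\ge0}\mathbb E_{\mathbf A}R_j$. Since $\rho_0$ is a contrast, (3) holds with $D_j=R_j^\circ$ and $\delta_j=2^{1-j}\epsilon_k$. Lemma A.2 applies with $\eta=4n\epsilon_k\to0$. ∎

### A.3 Reduction to finitely many outcome categories

For a smooth map $t:\mathbb R^d\to\mathbb R^n$, define
$$S(x)=\sum_{a=1}^dx_a\,\big[Dt(x)(x-e_a)\big]\big[Dt(x)(x-e_a)\big]^\top.$$
When $x$ is a probability vector, this is the asymptotic covariance of $t$ evaluated at the empirical frequencies of a sample from $x$.

**Lemma A.3.** *Assume the hypothesis of (b), and let $\kappa>0$. There are a possibly randomized classification of a round's outcome into $d$ categories, with probability vector $\pi(\mathbf A)$, and a smooth compactly supported map $t$, such that*
$$t(\pi(\mathbf A))=\boldsymbol\chi(\mathbf A),\qquad\Sigma(\mathbf A)\preceq S(\pi(\mathbf A))\preceq\Sigma(\mathbf A)+\kappa\mathbb I.$$
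*In the regular case, $\pi$ is a smooth function of $\theta$, and these relations hold, with $H$ and $\Sigma^*$, for all $\theta$ near $K$.*

*Proof.* For a smooth statistic, round $b(Y)$ at random and without bias to a fine finite grid $z_1,\dots,z_d$. This adds a uniformly small positive semidefinite matrix to its covariance. Take $t(x)=F(\sum_ax_az_a)$, cut off outside a neighborhood of the simplex.

Now consider a regular model, with score function $\dot\ell_\theta$. For bounded $u$, the map $\theta\mapsto\mathbb E_\theta u$ is a bounded quadratic form in $\sqrt{q_\theta}$. It is therefore smooth, with Jacobian $J_u(\theta)=\mathbb E_\theta[u\dot\ell_\theta^\top]$.

Fix a compact neighborhood $K'\subset\Theta$ of $K$ and a number $\kappa'>0$. For $\theta_0\in K'$, approximate $I(\theta_0)^{-1}\dot\ell_{\theta_0}$ in mean square by a function $u$ with finitely many values. Then $J_u(\theta_0)$ is close to $\mathbb I$, and $\operatorname{Cov}_{\theta_0}(u)$ is close to $I(\theta_0)^{-1}$. So on a neighborhood of $\theta_0$, the map $\theta\mapsto\mathbb E_\theta u$ is one-to-one, its Jacobian is invertible, and
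$$\operatorname{Cov}_\theta\big(J_u(\theta)^{-1}u\big)\preceq I(\theta)^{-1}+\kappa'\mathbb I.\tag{5}$$
Cover $K'$ by finitely many such open neighborhoods, with functions $u_j$.

The pairs in $K'\times K'$ that share none of these neighborhoods form a compact set disjoint from the diagonal. Each pair is separated by the probability of some event, and separation is an open condition. Thus finitely many events separate all these pairs. Take as categories the partition generated by these events and the $u_j$. Let $X$ be the indicator vector of the category, and write $u_j=M_jX$.

The map $\pi(\theta)=\mathbb E_\theta X$ is an injective immersion on the compact set $K'$, so it embeds the interior $O$ of $K'$. Take a smooth partition of unity $(\omega_j)$ on $O$ subordinate to the cover, and put $L=\sum_j\omega_jJ_{u_j}^{-1}M_j$. Then $L\,D\pi=\mathbb I$ and
$$I^{-1}\preceq\operatorname{Cov}_\theta(L(\theta)X)\preceq I^{-1}+\kappa'\mathbb I.\tag{6}$$
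The first inequality is the Cramér–Rao bound. The second follows from (5) and the convexity of variance.

By the tubular neighborhood theorem, there is a smooth map $R_0$ from a neighborhood of $\pi(O)$ into $O$ with $R_0(\pi(\theta))=\theta$. Define
$$R(x)=R_0(x)+L(R_0(x))\big(x-\pi(R_0(x))\big).$$
Then $R(\pi(\theta))=\theta$, and at $\pi(\theta)$ we have $DR=DR_0+L(\mathbb I-D\pi\,DR_0)=L$. Let $t=H\circ R$ near $\pi(K)$, extended by a cutoff. Its derivative at $\pi(\theta)$ is $DH\,L$, so (6) gives the claim for small $\kappa'$. ∎

### A.4 Proof of Theorem 3.1(b)

Apply Lemma A.3 with the $\kappa$ of Lemma A.1. Let $\hat\pi_m$ be the vector of category frequencies in the first $m$ rounds. In this subsection, $x$ ranges over the hyperplane $\sum_ax_a=1$, on which
$$\sum_ax_a(x-e_a)=0.\tag{7}$$

Put $\Lambda(x,\tau)=\tilde\Gamma(t(x))-\tau S(x)$. On the closure $\mathcal P$ of $\{\pi(\mathbf A)\}$, we have $\Lambda\succeq\kappa\mathbb I$ for $0\le\tau\le1$. By compactness, there are $\tau_0>0$ and a bounded neighborhood of $\mathcal P$ on which $\Lambda\succeq\frac\kappa2\mathbb I$ for $0\le\tau\le1+\tau_0$. Choose a smooth function $\zeta$ with values in $[0,1]$, equal to 1 on $\mathcal P$ and compactly supported in this neighborhood.

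A *term* is a function of the form
$$\tau^l\,w(x)\,B(x,\tau,h),$$
extended by zero outside the support of $\zeta$. Here $l\ge0$ is an integer, $w$ is smooth and supported in the support of $\zeta$, and $B$ is either a constant contrast or a partial derivative $(\partial_h^\nu G^\circ)(h,\Lambda(x,\tau))$, possibly of order zero. Let $\mathcal T$ be the space of finite sums of terms.

Members of $\mathcal T$ are contrast-valued. By (G1), each of their derivatives is bounded. By (G2), $\mathcal T$ is closed under differentiation, and every $B$ satisfies
$$\big(\partial_\tau+\tfrac12S(x):\nabla_h^2\big)B=0.\tag{8}$$

**Lemma A.4.** *Let $u_0$ be a finite sum of terms with $l=0$, and let $q\ge2$ be an integer. For large $k$ there are contrast-valued statistics $D_m$ of $m$ rounds, $m\ge k$, such that for every $\pi=\pi(\mathbf A)$,*
$$u_0\big(\pi,0,\sqrt k\,t(\pi)\big)=\mathbb E\,u_0\big(\hat\pi_k,1,\sqrt k\,t(\hat\pi_k)\big)+\sum_{m\ge k}\mathbb ED_m.$$
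*They satisfy $\|D_k\|_\infty\le Ck^{-1/2}$, and $\|D_m\|_\infty\le Ck^{-(q+3)/2}(k/m)^3$ for $m>k$.*

*Proof.* **Step 1: a leave-one-out operator.** For small $\varepsilon>0$ and $\tau\in[0,1]$, put
$$\tau'=\frac{\tau}{1-\varepsilon^2\tau},\qquad x^a=x+\varepsilon^2\tau'(x-e_a),\qquad h^a=h+\frac{t(x^a)-t(x)}{\varepsilon}.$$
For $u\in\mathcal T$, define
$$(\mathcal L_\varepsilon u)(x,\tau,h)=\sum_ax_a\,u(x^a,\tau',h^a)-u(x,\tau,h).$$
The quantity $h^a$ extends smoothly to $\varepsilon=0$. Hence $\mathcal L_\varepsilon u$ is smooth in $(\varepsilon,\tau)$, and each derivative is bounded uniformly over $h\in\mathbb R^n$ and $x$ in the simplex. The increments in $\tau$ and $h$ are
$$\begin{aligned}\tau'-\tau&=\varepsilon^2\tau^2+O(\varepsilon^4\tau^3),\\h^a-h&=\varepsilon\tau'Dt(x)(x-e_a)+\tfrac12\varepsilon^3\tau'^2D^2t(x)[x-e_a,x-e_a]+O(\varepsilon^5\tau^3).\end{aligned}\tag{9}$$

Let $\mathcal L^{(j)}u$ be the $j$th Taylor coefficient of $\mathcal L_\varepsilon u$ at $\varepsilon=0$. The Taylor coefficients of the three increments are smooth in $x$ and are polynomials in $\tau$ divisible by $\tau$. So every product of two or more increments is divisible by $\tau^2$. In a single increment, the part not divisible by $\tau^2$ is linear in $x-e_a$, and it cancels by (7). Therefore $\mathcal L^{(j)}u\in\tau^2\mathcal T$ for all $j$. From (7) and (9),
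$$\mathcal L^{(0)}=\mathcal L^{(1)}=0,\qquad\mathcal L^{(2)}=\tau^2\big(\partial_\tau+\tfrac12S:\nabla_h^2\big).$$
By (8), $\mathcal L^{(2)}(\tau^lwB)=l\,\tau^{l+1}wB$. Thus $\mathcal L^{(2)}u_0=0$, and $\mathcal L^{(2)}$ maps $\tau\mathcal T$ onto $\tau^2\mathcal T$.

**Step 2: cancelling the expansion in $\varepsilon$.** By Step 1, we can choose $u_1,\dots,u_q\in\tau\mathcal T$ successively so that
$$\mathcal L^{(2)}u_j=-\sum_{l<j}\mathcal L^{(j+2-l)}u_l.$$
Put $u=\sum_{j=0}^q\varepsilon^ju_j$ and $\Psi=\mathcal L_\varepsilon u$. The Taylor coefficients of $\Psi$ in $\varepsilon$ then vanish through order $q+2$.

**Step 3: the expansion in $\tau$.** Now fix $\varepsilon$. For $f\in\mathcal T$, Eqs. (7) and (9) show that $\mathcal L_\varepsilon f=O(\tau^2)$. Its $\tau^2$ coefficient is $\varepsilon^2\partial_\tau f$ plus multiples of $\varepsilon^2$, $\varepsilon^3$ and $\varepsilon^4$ involving derivatives of $f$ in $(x,h)$ only, all evaluated at $\tau=0$. If $f\in\tau\mathcal T$, the latter derivatives vanish.

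The $\tau^2$ coefficient of $\Psi$ is therefore a polynomial in $\varepsilon$ of degree at most $\max(4,q+2)=q+2$. By Step 2 it is zero. Hence $\Psi$ vanishes to order 3 at $\tau=0$ and to order $q+3$ at $\varepsilon=0$. Taylor's formula with integral remainder, applied in each variable in turn, gives
$$\|\Psi\|_\infty\le C\varepsilon^{q+3}\tau^3\tag{10}$$
uniformly over $h$ and over $x$ in the simplex.

**Step 4: telescoping.** Set $\varepsilon=k^{-1/2}$ and $U_m=u(\hat\pi_m,k/m,\sqrt k\,t(\hat\pi_m))$ for $m\ge k$. For $m>k$, take $x=\hat\pi_m$, $\tau=k/m$ and $h=\sqrt k\,t(x)$. Then
$$\tau'=\frac k{m-1},\qquad x^a=\frac{mx-e_a}{m-1},\qquad h^a=\sqrt k\,t(x^a).$$
Given $\hat\pi_m=x$, the last round has category $a$ with probability $x_a$, and in that case $\hat\pi_{m-1}=x^a$. So at these arguments,
$$\Psi=\mathbb E[U_{m-1}\mid\hat\pi_m]-U_m.$$
Let $D_m=-\Psi$. Then $\mathbb ED_m=\mathbb EU_m-\mathbb EU_{m-1}$, and (10) gives the stated bound. Let $D_k=U_k-u_0(\hat\pi_k,1,\sqrt k\,t(\hat\pi_k))$, which is $O(\varepsilon)$.

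As $m\to\infty$ with $k$ fixed, bounded convergence gives $\mathbb EU_m\to u(\pi,0,\sqrt k\,t(\pi))$. Since $u=u_0$ at $\tau=0$, the series telescopes to the claimed identity. ∎

Apply Lemma A.4 to $\zeta(x)G^\circ(h,\Lambda(x,\tau))$ and to $\zeta(x)t(x)^\circ$. Add the first identity to $1/k$ times the second, and add $\mathbf 1/n$ to both sides. Because $\zeta(\pi)=1$ and $t(\pi)=\boldsymbol\chi(\mathbf A)$, this gives (3) with the probability vector
$$W=\zeta(\hat\pi_k)\,G\big(\sqrt k\,t(\hat\pi_k),\Lambda(\hat\pi_k,1)\big)+\big(1-\zeta(\hat\pi_k)\big)\mathbf 1/n.$$
Lemma A.2 applies with $\eta=O(k^{-1/2})$, and
$$\mathbb E(N-k)\le Ck^{-(q+3)/2}\sum_{m>k}\frac{k^3}{m^2}\le Ck^{(1-q)/2}.$$
Taking $q\ge2r+2$ completes the proof. ∎

**Proof of Corollary 3.2.** Use the design just constructed, but whenever $N>k$, stop at round $k$ and draw the winner uniformly. This changes each winning probability by at most $\Pr(N>k)\le\mathbb E(N-k)$. By the last assertion of Lemma A.2, we can take $\epsilon_k=8k\,\mathbb E(N-k)$. ∎

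### A.5 Proof of Theorem 3.1(c)

Apply Lemma A.3 with a small $\kappa$, so that $t(\pi(\theta))=\theta$ near $\mathcal X$. Let $\lambda=bk$, where the constant $b\in(0,1]$ is chosen below. Give agent $i$ the score $t_i(\hat\pi_k)+\xi_i/\lambda$, with independent standard Gumbel variables $\xi_i$. Given the data, agent $i$ wins with probability
$$f(\hat\pi_k)=\sigma_i(\lambda t(\hat\pi_k)),\qquad\text{where }\sigma_i(h)=\frac{e^{h_i}}{\sum_je^{h_j}}.$$

The added noise is negligible on the scale $k^{-1/2}$. The normalized scores therefore converge, uniformly in $\theta$, to $\mathcal N(0,S(\pi(\theta)))$. These laws are uniformly nondegenerate, so the joint distribution functions of the score differences also converge uniformly. Since $S$ is within $\kappa$ of $I^{-1}$, the error in (1) is at most $\delta+o(1)$ for small $\kappa$.

It remains to show that $\partial P_i/\partial\theta_i>0$ on $\mathcal X$. Put
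$$\psi=\partial_i\sigma_i=\sum_{j\ne i}\sigma_i\sigma_j.$$
We have $\partial_j\sigma_i=-\sigma_i\sigma_j$ for $j\ne i$, and every partial derivative of every $\log\sigma_j$ lies in $[-1,1]$. Hence the first and second partial derivatives of $\sigma_i$ are bounded in absolute value by $2\psi$, and $\log\psi$ is Lipschitz. As $t$ is bounded, $\psi(\lambda t(x))\ge c_0e^{-C_1\lambda}$ for all $x$.

Let $v=\partial\pi/\partial\theta_i$ and $z=\frac{k-1}k\hat\pi_{k-1}$. Then $\sum_av_a=0$ and $Dt(\pi)v=e_i$. Differentiating the product law of the $k$ categories gives
$$\frac{\partial P_i}{\partial\theta_i}=\mathbb E\Big[k\sum_av_af(z+e_a/k)\Big].\tag{11}$$
Because $\lambda\le k$, the second derivatives of $f$ within distance $1/k$ of $z$ are bounded by $C(\lambda^2+\lambda)\psi(\lambda t(z))$. Also, $Dt(z)v=e_i+O(|z-\pi|)$. Taylor expansion at $z$ shows that the integrand in (11) is at least
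$$\lambda\,\psi(\lambda t(z))\Big[1-C|z-\pi|-C\,\frac{\lambda+1}k\Big],$$
with $C$ independent of $b$.

For small $b$ and large $k$, the bracket is at least $1/2$ on the event $|z-\pi|\le1/(4C)$. By Hoeffding's inequality, the complement has probability at most $Ce^{-c_1k}$, with $c_1$ independent of $b$. On the complement, the integrand is at least $-C\lambda$. Therefore, for large $k$,
$$\frac{\partial P_i}{\partial\theta_i}\ge\lambda\Big(\frac{c_0}4e^{-C_1bk}-Ce^{-c_1k}\Big).$$
If also $b<c_1/C_1$, this is positive for all large $k$. Since $P_i$ depends only on $\theta=\boldsymbol\chi(\mathbf A)$, the design is incentive-compatible. ∎

### A.6 Proof of Proposition 3.3

Fix the rival's action. Weak incentive compatibility makes an agent's winning probability a nondecreasing function $p(\mu)$ of its mean alone. It suffices to show that $p$ is constant, because the same argument applies to the rival and the two probabilities sum to one.

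*Case 1.* With $N$ bounded, the winning probability is real-analytic in $(\mu,\sigma)$ on $\mathbb R\times(0,\infty)$. Its derivative in $\sigma$ vanishes on an open set, and hence everywhere. As $\sigma\to\infty$, the total variation distance between samples of bounded size from $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma^2)$ tends to zero. Thus $p(\mu)=p(\mu')$.

For the other cases, compare the point mass at $\mu$ with the law that moves probability $\epsilon$ from $\mu$ to a large number $L$. If both laws are in $\mathcal A$, coupling the samples gives
$$p\big(\mu+\epsilon(L-\mu)\big)-p(\mu)\le\mathbb E\min(1,\epsilon N).\tag{12}$$
Fix $0<\mu<\mu'<1$.

*Case 2.* Take $\epsilon=L^{-3}$, so that the third absolute moment is at most 2. For large $L$, Eq. (12) applies at every starting point in $[\mu,\mu']$. Divide this interval into steps of length at most $\epsilon(L-1)$. By monotonicity,
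$$p(\mu')-p(\mu)\le\Big(1+\frac1{\epsilon(L-1)}\Big)\epsilon\,\mathbb EN,$$
which tends to zero as $L\to\infty$.

*Case 3.* Take $\epsilon=(\mu'-\mu)/(L-\mu)$ in (12) and let $L\to\infty$. Dominated convergence gives $p(\mu')=p(\mu)$. ∎

### A.7 Proofs of Theorems 4.1 and 5.1

The upper bounds use a standard local asymptotic argument.

**Lemma A.5.** *In a regular model, let $\theta_0$ be an interior point of $\{\theta(\mathbf A)\}$ at which all performances are equal. Suppose that $c^\top\Sigma^*(\theta_0)c=s^2|c|^2$ for every contrast $c$, where $s>0$. Then any designs with $N/k\to1$ in probability satisfy $\limsup\Pi_k\le\beta_n(\Delta/s)$.*

*Proof.* Fix $\epsilon>0$. Put $\Delta'=\sqrt{1+\epsilon}\,\Delta$ and
$$u_i=\frac{\Delta'}{s^2}\,I^{-1}DH^\top e_i^\circ,$$
with matrices evaluated at $\theta_0$. Polarizing the hypothesis gives
$$(e_i-e_j)^\top DH\,u_i=\Delta'\quad(j\ne i),\qquad u_i^\top Iu_l=(\Delta'/s)^2\,e_i^{\circ\top}e_l^\circ\quad(\text{all }i,l).$$
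For large $k$, the parameter $\theta_0+u_i/\sqrt k$ therefore belongs to a profile $\mathbf A^i$ in which agent $i$ leads by at least $\Delta/\sqrt k$.

Up to an error of $o(1)$, the design uses at most $m=\lceil(1+\epsilon)k\rceil$ rounds. Let $L_i$ be the likelihood ratio of $\mathbf A^i$ to $\theta_0$ for $m$ rounds. Differentiability in quadratic mean implies [16, Theorem 7.2] that, under $\theta_0$,
$$\log L_i=k^{-1/2}\sum_{l\le m}u_i^\top\dot\ell_{\theta_0}(Y_l)-\frac m{2k}\,u_i^\top Iu_i+o_P(1).$$
So the $L_i$ converge jointly in law to
$$L_i^\infty=\exp\big(b\,e_i^{\circ\top}Z-b^2|e_i^\circ|^2/2\big),\qquad Z\sim\mathcal N(0,\mathbb I),\quad b=(1+\epsilon)\Delta/s.$$
Each limit has mean one. Hence the $L_i$ are uniformly integrable, and the singular parts of the alternatives have vanishing mass. It follows that
$$\Pi_k\le\frac1n\sum_iP_i(\mathbf A^i)\le\frac1n\mathbb E\max_iL_i+o(1)\longrightarrow\frac1n\sum_i\mathbb E\big[L_i^\infty\,\mathbf 1\{Z_i=\max_jZ_j\}\big].$$
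Weighting by $L_i^\infty$ shifts $Z$ by $be_i^\circ$, so each expectation in the last sum equals $\beta_n(b)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 4.1.** The product model is regular, with $\Sigma^*=\operatorname{diag}(s^2(A_i))$. Apply Theorem 3.1(b) with the envelope $\bar s^2\mathbb I$. Eq. (1) gives $\liminf\Pi_k\ge\beta_n(\Delta/\bar s)$.

For the upper bound, apply Lemma A.5 at the profile $(\alpha,\dots,\alpha)$, with $\alpha$ interior to $\mathcal A$, and let $s(\alpha)\to\bar s$. ∎

**Proof of Theorem 5.1.** For $z\ge0$, let
$$\omega_0(z)=\max\{v(\theta)-\bar v:\ \theta\in K,\ |H_1(\theta)-H_2(\theta)|\le z\}.$$
This function is bounded and nondecreasing. By compactness, it tends to $\omega_0(0)=0$ as $z\to0$. Thus $\omega(z)=\int_1^2\omega_0(sz)\,ds$ is a continuous majorant of $\omega_0$ with $\omega(0)=0$, and
$$\Gamma(y)=\tfrac12\big(\bar v+\omega(|y_1-y_2|)\big)\mathbb I$$
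is an envelope.

By Theorem 3.1(b), an agent with lead $z$ wins with probability $\Phi\big(\sqrt k\,z/\sqrt{\bar v+\omega(z)}\big)+o(1)$, uniformly. For $\Delta/\sqrt k\le z\le k^{-1/4}$, this is at least $\Phi(\Delta/\sqrt{\bar v})-o(1)$. For larger $z$, it tends to one.

For the upper bound, note that the contrasts form a line when $n=2$. So Lemma A.5 applies at every interior tie with $v(\theta_0)>0$, with $s^2=v(\theta_0)/2$. Use $\beta_2(b)=\Phi(b/\sqrt2)$ and let $v(\theta_0)\to\bar v$. ∎

## B Discussion

Our designs rely on commitment. The experimenter must follow the announced lottery, and the agents must keep their actions fixed and choose them before learning $N$. The last requirement is vacuous in Theorem 3.1(c) and Corollary 3.2, where $N=k$.

We assume independent rounds and bounded performance, neither of which is part of the statement of [15, Theorem 3.1]. Independence permits arbitrary interference within a round, but it does not cover dependence that extends across one large network. Finally, the model and the number of agents are fixed as $k$ grows. The value of $k$ from which our designs exist depends on both, and we have not tried to optimize it.
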